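\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newcommand{\tw}{\operatorname{tw}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Dv}{Dvo\v{r}\'ak}
\newcommand{\NC}{\textsc{Network Covering}}
\newcommand{\NM}{\textsc{Network Multicover}}
\newcommand{\RD}{$t$-\textsc{Round} $p$-\textsc{Difr}}
\tcbset{colback=gray!10!white,colframe=black,boxrule=0.4pt,arc=1mm}

\title{Approximation Schemes for Eliminating (Majority) Illusion and for Covering Programs in Fractionally Treewidth-Fragile Networks}
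\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cheapest way to recolor agents of a directed network so that every agent sees at least a $p$ fraction of blue out-neighbors. This is a weighted covering problem with unbounded demands. Baker's technique gives approximation schemes for many maximization problems on every efficiently fractionally treewidth-fragile graph class. To our knowledge, it was open whether it does so for covering problems, even for weighted dominating set. We show that it does, by turning any way of reducing treewidth by \emph{deleting} few vertices into a way of reducing it by \emph{copying} few vertices.

On every such class we obtain an efficient PTAS for illusion elimination with arbitrary costs and deficiencies. On minor-free networks it runs in time $2^{\Oh(\eps^{-1}\log\eps^{-1})}$ times a polynomial; the earlier schemes needed planarity, unit costs, and time $n^{\Oh(1/\eps)}$. We also obtain a PTAS for all covering integer programs whose incidence graph lies in such a class, with coefficients in binary and no constraint violated. A third PTAS allows a fixed number of rounds of threshold diffusion, with influence weights in unary. All three problems have quasi-polynomial schemes on subgraph-closed classes with strongly sublinear separators, and constant-factor approximations on classes of bounded expansion.
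\end{abstract}

\section{Introduction}

People estimate public opinion from the few others whom they follow. When these samples are biased, a minority view can look dominant to almost everyone, which is known as \emph{majority illusion} \cite{lerman}. One remedy is to persuade some agents to change their opinion. Persuasion is costly, so we want the cheapest intervention that corrects what everybody sees.

Fioravantes et al.~\cite{fioravantes} studied this question in undirected networks, and Jana and Roy \cite{jana} in directed ones. In the directed model, an edge $(v,u)$ means that $v$ is influenced by $u$, and every agent is red or blue. An agent is under \emph{$p$-illusion} if less than a $p$ fraction of its out-neighbors are blue. The problem $p$-\textsc{Difr} asks for the fewest recolorings that leave no agent under $p$-illusion. In \textsc{Weighted} $p$-\textsc{Difr}, each agent has its own recoloring cost.

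The problem $p$-\textsc{Difr} is NP-hard on grids \cite{jana}. Its algorithms for small treewidth are fixed-parameter tractable only if the \emph{deficiency}, the number of blue out-neighbors that an agent lacks, is a parameter too. For this reason the known approximation schemes for planar networks take time $n^{\Oh(1/\eps)}$ \cite{fioravantes,jana}. Jana and Roy ask which other structures allow efficient algorithms. We address this question for a general form of their integer program. We write $N^+[v]$ for the set consisting of $v$ and its out-neighbors.

\begin{tcolorbox}
\NC:\\
\textbf{Input:} A directed graph $G=(V,E)$ and nonnegative integers $c_v$, $b_v$, $\bar x_v$, and $a_{vu}$, for $v\in V$ and $u\in N^+[v]$, all in binary.\\
\textbf{Task:} Minimize $\sum_v c_vx_v$ over integers $0\le x_v\le\bar x_v$ subject to $\sum_{u\in N^+[v]}a_{vu}x_u\ge b_v$ for every $v\in V$.
\end{tcolorbox}

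Every covering integer program has this form, with $G$ its incidence graph directed from constraints to variables. Weighted vertex cover has this form on the input graph itself, through the constraints $\deg(v)x_v+\sum_{u\in N(v)}x_u\ge\deg(v)$. We call the case in which all $a_{vu}$ and $\bar x_v$ belong to $\{0,1\}$ \NM. It contains weighted dominating set. It also contains \textsc{Weighted} $p$-\textsc{Difr}: let $b_v$ be the deficiency of $v$, and let $\bar x_v=1$ exactly for the red agents.

Opinions may keep spreading after an intervention, and it may be enough to free a prescribed number of agents from illusion. The next problem includes both features.

\begin{tcolorbox}
\RD:\\
\textbf{Input:} An instance of \textsc{Weighted} $p$-\textsc{Difr}, an integer $q$, and nonnegative integers $\theta_v$ and $a_{vu}$, for $v\in V$ and $u\in N^+[v]$, in unary. In one round, every agent $v$ becomes blue if the sum of $a_{vu}$ over the blue $u\in N^+[v]$ is at least $\theta_v$, and red otherwise.\\
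\textbf{Task:} Find a cheapest initial recoloring such that, after $t$ rounds, at least $q$ agents are $p$-illusion-free.
\end{tcolorbox}

Our results for this problem also hold if the goal is that at least $q$ agents are blue. That variant contains weighted target set selection with latency $t$ \cite{cicalese} and weighted distance-$t$ domination.

\subsection{Our Contribution.}

\textbf{Graph Classes.} Baker's technique \cite{baker} rests on the following property, isolated by \Dv{} \cite{dvfrag}.

\begin{definition}\label{def:fragile}
A \emph{$k$-thin family of width $g$} in a graph $G$ is a nonempty list $X_1,\dots,X_N$ of vertex sets such that $\tw(G-X_i)\le g$ for all $i$, and each vertex belongs to at most $N/k$ of the sets. A class is \emph{fractionally treewidth-fragile}, or \emph{fragile} for short, if there is a function $g$ such that, for all $k$, each of its graphs has a $k$-thin family of width $g(k)$. It is \emph{efficiently fragile} if such a family can be computed in time $f(k)n^{\Oh(1)}$ for some function $f$.
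\end{definition}

Every proper minor-closed class is efficiently fragile with $g(k)=\Oh(k)$ \cite{devos,dhk}. Another example is the class of intersection graphs of balls in a fixed dimension, with bounded clique number and with the balls given \cite{erlebach,dvlahiri}.

Fragility suits maximization, where one can discard the part of the solution that lies in $X_i$. It gives approximation schemes for wide families of such problems \cite{dvlahiri,dvmeta,mezei}. In a covering problem, a deleted constraint must still be met, and a deleted variable may have no cheap replacement. The general schemes for weighted minimization have therefore used stronger hypotheses \cite{dvthin,dvgame,mezei}. We show that fragility suffices.

\begin{theorem}\label{thm:main}
Fix an efficiently fragile class $\mathcal C$ and an integer $t\ge0$. On networks whose underlying graph is in $\mathcal C$:
\begin{enumerate}[label=(\roman*),noitemsep]
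\item \NM, and hence \textsc{Weighted} $p$-\textsc{Difr}, has an efficient PTAS;
\item \NC{} has a PTAS;
\item \RD{} has a PTAS.
\end{enumerate}
If $\mathcal C$ excludes a fixed minor, the running times on an instance $I$ are, respectively,
\[
2^{\Oh(\eps^{-1}\log\eps^{-1})}|I|^{\Oh(1)},\qquad (|I|/\eps)^{\Oh(\eps^{-3})},\qquad |I|^{\Oh(1/\eps)}.
\]
\end{theorem}

The algorithms are deterministic and satisfy every constraint exactly. To our knowledge, (i) and (ii) are new already for planar networks, and the existence of a PTAS on all efficiently fragile classes is new already for weighted dominating set. Part (ii) cannot be improved to an efficient PTAS unless FPT${}={}$W[1] (Proposition~\ref{prop:hard}). Under weaker assumptions we obtain the following.

\begin{theorem}\label{thm:wider}
For fixed $t$, both \NC{} and \RD{} have a quasi-polynomial time approximation scheme on every subgraph-closed class with strongly sublinear separators. They have a polynomial-time constant-factor approximation on every class of bounded expansion.
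\end{theorem}

\textbf{From Deleting to Copying.} The main step is structural (Theorem~\ref{thm:unfold}). An \emph{unfolding} of a network replaces each vertex by one or more copies, and each copy sees one copy of every out-neighbor of the original. Solutions of an unfolding map back to solutions of the network, so the only loss comes from paying for a vertex more than once. From a thin family we build unfoldings of bounded treewidth in which each vertex has at most $1+\eps$ copies on average. Such unfoldings exist exactly for the fragile classes (Corollary~\ref{cor:equiv}).

The obstacle is an agent with many followers. Some follower is nearly always deleted, so we cannot afford to copy everything near a deleted vertex. In our construction, whether a vertex is copied depends on only a bounded number of vertices, whatever its degree.

\textbf{Parameters.} We also remove the deficiency from the treewidth algorithm, at the price of a factor $1+\eps$. On treewidth $w$, we approximate \textsc{Weighted} $p$-\textsc{Difr} in time $(w/\eps)^{\Oh(w)}|I|^{\Oh(1)}$ (Theorem~\ref{thm:multicover}). The exact problem is XNLP-hard parameterized by pathwidth \cite{fioravantes}.

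\subsection{Related Works.}

Illusions have also been eliminated by editing edges \cite{grandi,dippel}, and the complexity of detecting them is studied in \cite{grandi,schierreich}.

Solving a covering problem on overlapping pieces goes back to Baker \cite{baker}. \Dv's thin systems of overlays \cite{dvthin} are the closest precursor of our unfoldings, and the way we use unfoldings follows that work. What we add is their construction from fragility alone. One ingredient, giving up a vertex when one of a few fixed paths from it is hit, follows \Dv{} and Lahiri \cite{dvlahiri}. \Dv{} \cite{dvmeta} proved counterparts of Theorems~\ref{thm:main} and~\ref{thm:wider} for monotone first-order maximization problems, leaving minimization open. Our problems have unbounded thresholds, but they do not include all monotone first-order minimization problems. For unit costs and bounded demands, local search gives a PTAS for domination on all classes with strongly sublinear separators \cite{harpeled}.

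General covering integer programs have logarithmic approximations \cite{kolliopoulos}. On bounded treewidth, the schemes of Bienstock and Mu\~noz \cite{bienstock} allow small violations of the constraints, as do those of Lampis \cite{lampis} for problems with degree or capacity constraints. We use Lampis's approximate counters, and we buy enough slack to avoid violations. Chu and Lin \cite{chu} give a treewidth-based scheme for vector domination with unit costs, where choosing a vertex cancels its own demand. Guessing the most expensive variables of a constraint is a classical knapsack technique \cite{frieze}. On the packing side, Ahmadian and Friggstad \cite{ahmadian} give a PTAS for demand matching in minor-free graphs, where each variable occurs in two constraints.

\section{Preliminaries}

\textbf{Notation.} Treewidth and membership in a class refer to the underlying undirected graph. Paths are undirected unless we call them directed. The \emph{height} of a directed acyclic graph (DAG) is the largest number of edges on a directed path. A \emph{sink} has no out-neighbor. We write $|I|$ for the encoding length of an instance, take logarithms in base two, and assume that $\eps\in(0,1/2]$ is the reciprocal of an integer. An \emph{efficient} PTAS runs in time $f(\eps)|I|^{\Oh(1)}$. Feasibility can be tested by giving every variable its largest value, so we assume that instances are feasible.

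A subgraph-closed class has \emph{strongly sublinear separators} if, for some $\beta>0$, each of its $n$-vertex graphs has $\Oh(n^{1-\beta})$ vertices whose removal leaves components with at most $2n/3$ vertices. A class has \emph{bounded expansion} if, for each $r$, the ratio $|E(H)|/|V(H)|$ is bounded over the graphs $H$ such that a member of the class contains a subdivision of $H$ with at most $r$ new vertices per edge.

Given a linear order of the vertices, let $W_r(v)$ be the set of vertices $u$ for which there is a $v$--$u$ path of length at most $r$ whose largest vertex is $u$. These are the vertices \emph{weakly $r$-reachable} from $v$, and they include $v$. Allowing walks instead of paths gives the same set.

\begin{proposition}[\cite{zhu,dvdom}]\label{prop:wcol}
For every class of bounded expansion and every $r$, there is a constant $\kappa$ such that each graph of the class has an order with $|W_r(v)|\le\kappa$ for all $v$, and such an order can be computed in polynomial time.
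\end{proposition}

\subsection{Structural Properties.}

The first observation is known \cite{dvfrag}.

\begin{observation}\label{obs:be}
Every fragile class has bounded expansion.
\end{observation}
\begin{proof}
Suppose that $G$ contains a subdivision of $H$ with at most $r$ new vertices per edge, and let $k=2r+4$. Some set of a $k$-thin family misses at least half of the subdivided edges, including their ends. These edges form a subgraph of $H$ of treewidth at most $g(k)$. Hence $|E(H)|\le2g(k)|V(H)|$.
\end{proof}

\begin{definition}
An \emph{unfolding} of a DAG $D$ is a directed graph $D'$ with a surjection $\pi:V(D')\to V(D)$ that maps $N^+(x)$ bijectively onto $N^+(\pi(x))$ for every $x\in V(D')$. The vertices in $\pi^{-1}(v)$ are the \emph{copies} of $v$.
\end{definition}

Up to edge directions, $\pi$ is a graph fibration \cite{boldi}. An unfolding is acyclic, and its sinks are the copies of the sinks of $D$.

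Suppose that every non-sink of $D$ computes its value by a nondecreasing function of the values of its out-neighbors. An assignment to the sinks then determines all values. Let each copy in $D'$ use the function of its original.

\begin{observation}\label{obs:lift}
\begin{enumerate}[label=(\roman*),noitemsep]
\item If each sink of $D'$ is assigned the value of its original, then every vertex of $D'$ has the value of its original.
\item If each sink of $D$ is assigned the maximum value of its copies, then every vertex of $D$ has at least the value of each of its copies.
\end{enumerate}
\end{observation}
\begin{proof}
Both parts follow by induction from the sinks, using the bijection between out-neighborhoods. Part (ii) also uses that the functions are nondecreasing.
\end{proof}

For a network $G$, let $G^{(h)}$ be the DAG with vertices $(v,i)$, for $v\in V$ and $0\le i\le h$, and an edge from $(v,i)$ to $(u,i-1)$ whenever $i\ge1$ and $u\in N^+[v]$. It has height $h$, and its sinks are the vertices $(v,0)$.

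\section{A Hardness Reduction}

We first explain why parts (i) and (ii) of Theorem~\ref{thm:main} differ. The argument adapts that of Kulik and Shachnai \cite{kulik} for two-dimensional knapsack.

\begin{proposition}\label{prop:hard}
Unless \emph{FPT${}={}$W[1]}, \NC{} has no efficient PTAS, even with unit costs on planar networks of treewidth two.
\end{proposition}
\begin{proof}
Deciding whether exactly $k$ of the positive integers $s_1,\dots,s_n$ sum to $T$ is W[1]-hard with parameter $k$ \cite{downey}. Let $B=\max_i s_i$ and assume $T\le kB$. Minimize $\sum_i x_i$ over $x\in\{0,1\}^n$ subject to
\[
\sum_i s_ix_i\ge T\qquad\text{and}\qquad\sum_i(B-s_i)x_i\ge kB-T.
\]
The underlying network is $K_{2,n}$. Adding the constraints gives $\sum_ix_i\ge k$, and equality forces $\sum_is_ix_i=T$. So the program has a solution of cost $k$ exactly for the yes-instances. An approximation with $\eps=1/(k+1)$ decides this.
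\end{proof}

\section{Unfolding a Network}

We now turn a set whose deletion leaves small treewidth into an unfolding of small treewidth.

\begin{theorem}\label{thm:unfold}
Let $h\ge1$, and let $D$ be an $n$-vertex DAG of height at most $h$, given with an order in which $|W_{4h}(v)|\le\kappa$ for all $v$. There are sets $\Sigma(v)\subseteq V(D)$, each of size at most $(4h+1)\kappa^2$, with the following property. Given $X\subseteq V(D)$ with $\tw(D-X)\le g$, where $g\ge0$, we can compute in time $2^{\Oh(\kappa)}n^{\Oh(1)}$ an unfolding $D'$ of $D$ such that
\begin{enumerate}[label=(\roman*),noitemsep]
\item every vertex has at most $2^\kappa$ copies;
\item a vertex $v$ has exactly one copy if $X\cap\Sigma(v)=\emptyset$;
\item $\tw(D')<\kappa(g+1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $r=4h$. For every vertex $a$ and every $b\in W_r(a)$, fix an $a$--$b$ path $P_{ab}$ of length at most $r$ whose largest vertex is $b$. The path $P_{aa}$ consists of $a$ alone. Define
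\[
\Sigma(v)=\bigcup_{a\in W_r(v)}\ \bigcup_{b\in W_r(a)}V(P_{ab}).
\]
These sets do not depend on $X$ and have the claimed size. Call $a$ \emph{marked} if one of the paths $P_{ab}$ meets $X$. Let $Y\supseteq X$ be the set of marked vertices. If $X\cap\Sigma(v)=\emptyset$, then no vertex of $W_r(v)$ is marked.

\medskip\noindent
\textbf{Construction of $D'$.} For a vertex set $T$, write $T_{\ge u}=\{a\in T:a\ge u\}$. We call these sets, and the empty set, the \emph{upper segments} of $T$. Let $F(v)$ be the set of vertices $a$ for which there is a \emph{directed} path from $v$ to $a$ whose largest vertex is $a$. Then $\min F(v)=v$. Prepending an edge to a directed path shows that
\begin{equation}\label{eq:F}
F(u)_{\ge v}\subseteq F(v)\qquad\text{for every edge }(v,u).
\end{equation}

A \emph{label of $v$} is a set $T\supseteq F(v)$ with $\min T=v$. It is \emph{dirty} if it contains a marked vertex, and \emph{clean} otherwise. For a label $T$ of $v$ and an out-neighbor $u$ of $v$, let
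\[
T^u=T_{\ge u}\cup F(u).
\]
This is a label of $u$. By \eqref{eq:F}, one of $T$ and $T^u$ is an upper segment of the other:
\begin{equation}\label{eq:segment}
T^u=T_{\ge u}\quad\text{if }u>v,\qquad\qquad T=(T^u)_{\ge v}\quad\text{if }u<v.
\end{equation}

The vertices of $D'$ are labels, and $\pi(T)=\min T$. We start with the labels $F(v)$ for all $v$. For each label $T$ generated so far and each out-neighbor $u$ of $\min T$, we add one edge leaving $T$:
\begin{itemize}[noitemsep]
\item if $T^u$ is dirty, the edge goes to $T^u$, which we generate if it is new;
\item if $T^u$ is clean, the edge goes to $F(u)$, which is clean because $F(u)\subseteq T^u$.
\end{itemize}
The result is an unfolding of $D$. Every copy of $v$ other than $F(v)$ is dirty, so $v$ has at most one clean copy.

\begin{lemma}\label{lem:label}
Every copy $T$ of $v$ satisfies $T\subseteq W_{2h}(v)$.
\end{lemma}
\begin{proof}
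We claim that there is a directed path $v_0,\dots,v_s=v$ such that each $a\in T$ has an index $i$ with $a\in F(v_i)$ and $a\ge v_i,\dots,v_s$. For $T=F(v)$, take $s=0$. Given such a path for $T$, appending $u$ gives one for $T^u$, because all members of $T^u$ are at least $u$ and the new ones lie in $F(u)$. This proves the claim.

Now walk from $v$ back to $v_i$, and then follow the directed path that witnesses $a\in F(v_i)$. Each part has length at most $h$, and $a$ is the largest vertex on the walk.
\end{proof}

\noindent
\textbf{Number of copies.} By Lemma~\ref{lem:label}, the copies of $v$ are subsets of $W_r(v)$. This gives (i) and the running time. If $X\cap\Sigma(v)=\emptyset$, then all these subsets are clean, which gives (ii).

\medskip\noindent
\textbf{Treewidth of the clean part.} Let $D^+$ be the undirected graph on $V(D)$ in which $a<b$ are adjacent if $b\in W_r(a)$. It contains every edge of $D$. Every copy $T$ of a vertex $v$ is a clique of $D^+$. Indeed, for $a<b$ in $T$, Lemma~\ref{lem:label} gives a walk from $a$ through $v$ to $b$ that has length at most $4h$ and largest vertex $b$.

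\begin{lemma}\label{lem:plus}
The graph $D^+-Y$ has a tree decomposition with bags of size at most $\kappa(g+1)$.
\end{lemma}
\begin{proof}
For $x\notin X$, let $W'(x)\subseteq W_r(x)$ be the set of vertices that are weakly $r$-reachable from $x$ in $D-X$. Take a tree decomposition of $D-X$ of width at most $g$, and replace each bag $B$ by $\bigcup_{x\in B}W'(x)\setminus Y$.

Let $b\notin Y$. The set $\{x:b\in W'(x)\}$ contains $b$. It is connected in $D-X$, since it contains all vertices of any path witnessing $b\in W'(x)$. Hence the new bags containing $b$ form a nonempty subtree.

Let $a<b$ be adjacent in $D^+-Y$. As $a$ is not marked, $P_{ab}$ avoids $X$, and so $a,b\in W'(a)$. Every bag that contained $a$ now contains both $a$ and $b$.
\end{proof}

\noindent
\textbf{Attaching the dirty copies.} The \emph{anchor} of a dirty label $T$ is the set of members of $T$ that are larger than all its marked members. The anchor of a dirty copy is a clique of $D^+-Y$, possibly empty. Consider the edge of $D'$ created for a copy $T$ of $v$ and an out-neighbor $u$ of $v$.
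\begin{enumerate}[label=\textit{Case \arabic*:},leftmargin=*]
\item $T$ and $T^u$ are clean. The edge joins the clean copies of $v$ and $u$, and $vu$ is an edge of $D^+-Y$.
\item $T$ and $T^u$ are dirty. By \eqref{eq:segment}, one is an upper segment of the other. So they have the same largest marked vertex and the same anchor.
\item $T$ is dirty and $T^u$ is clean. Then $T\not\subseteq T^u$, so \eqref{eq:segment} gives $T^u=T_{\ge u}$. Thus $u$ is in the anchor of $T$, and the edge joins $T$ to the clean copy of $u$.
\item $T$ is clean and $T^u$ is dirty. Then $T^u\not\subseteq T$, so \eqref{eq:segment} gives $T=(T^u)_{\ge v}$. Thus $v$ is in the anchor of $T^u$, and the edge joins $T^u$ to the clean copy of $v$.
\end{enumerate}

Take the decomposition of Lemma~\ref{lem:plus}, with one empty bag if $Y=V(D)$. Replace each vertex by its clean copy, or remove it if it has none. This covers the edges of Case~1.

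For each anchor $K$, let $\mathcal T_K$ be the set of dirty copies with anchor $K$. Form a tree whose nodes are the upper segments of the members of $\mathcal T_K$. Its root is $\emptyset$, and the parent of any other node $S$ is $S\setminus\{\min S\}$. The bag of $S$ consists of the clean copies of the vertices of $K$, together with the members of $\mathcal T_K$ that are upper segments of $S$. Join the root to a node of the first decomposition whose original bag contained the clique $K$.

A dirty copy $T$ occurs exactly in the subtree rooted at the node $T$ in the tree of its anchor. The bags containing a clean copy are still connected. The new bags cover the edges of Cases~2--4. Finally, the dirty copies in one bag form a chain of sets that strictly contain $K$ and have size at most $\kappa$. There are at most $\kappa-|K|$ of them, so each new bag has size at most $\kappa$. This proves (iii).
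\end{proof}

\begin{corollary}\label{cor:thin}
For every class $\mathcal C$ of bounded expansion and every $h\ge1$, there is a constant $C$ with the following property. Given a network $G\in\mathcal C$ and a $k$-thin family $X_1,\dots,X_N$ of width $g\ge1$, we can compute in polynomial time unfoldings $D_1,\dots,D_N$ of $G^{(h)}$, each of treewidth at most $Cg$. Each vertex has at most $C$ copies in each unfolding, and at most $1+C/k$ copies on average over the list.
\end{corollary}
\begin{proof}
Order $G$ by Proposition~\ref{prop:wcol} with $r=4h$, and order the pairs $(v,i)$ lexicographically. If $(u,j)\in W_{4h}((v,i))$, then projecting a witnessing path to $G$ shows that $u\in W_{4h}(v)$. So Theorem~\ref{thm:unfold} applies to $G^{(h)}$ with a constant $\kappa$. Apply it to each set $X_i\times\{0,\dots,h\}$, whose deletion leaves treewidth less than $(h+1)(g+1)$. For a vertex $x$ of $G^{(h)}$, at most a fraction $(4h+1)\kappa^2/k$ of these sets meet $\Sigma(x)$. Thus $x$ has at most $1+2^\kappa(4h+1)\kappa^2/k$ copies on average.
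\end{proof}

\begin{corollary}\label{cor:equiv}
A class $\mathcal C$ is fragile if and only if, for all $h\ge1$ and $\eps>0$, there is a $w$ with the following property. For every network $G\in\mathcal C$, there is a nonempty list of unfoldings of $G^{(h)}$ of treewidth at most $w$ in which each vertex has at most $1+\eps$ copies on average.
\end{corollary}
\begin{proof}
The forward direction follows from Observation~\ref{obs:be} and Corollary~\ref{cor:thin}. Conversely, orient $G$ arbitrarily and take $h=1$ and $\eps=1/(2k)$. Let $X_i$ consist of the vertices $v$ for which $(v,0)$ or $(v,1)$ has several copies in the $i$th unfolding. Each vertex lies in at most a $1/k$ fraction of these sets. The $i$th unfolding contains $(G-X_i)^{(1)}$ as a subgraph. Contracting the edges from $(v,1)$ to $(v,0)$ gives $G-X_i$, so $\tw(G-X_i)\le w$.
\end{proof}

\section{Parameterized Algorithms}

It remains to solve our problems on unfoldings of small treewidth. For an $n$-vertex graph of treewidth at most $w$, where $w\ge1$, we can compute in time $2^{\Oh(w)}n^{\Oh(1)}$ a rooted binary tree decomposition of width $\Oh(w)$ with $H=\Oh(\log n)$ levels \cite{korhonen,bodlaender}. Our dynamic programs use this decomposition. We assign each edge to one node whose bag contains both ends, and we pay for each variable at the highest node containing it.

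Consider a covering program, and let $S_j$ be the set of variables with a positive coefficient in constraint $j$. Its \emph{incidence graph} joins $j$ to the members of $S_j$. If this graph has treewidth at most $w$, it has an orientation with all out-degrees at most $w$. Let $P_j\subseteq S_j$ consist of the variables whose edge is oriented towards $j$. Then
\begin{equation}\label{eq:private}
|S_j\setminus P_j|\le w\ \text{ for all $j$,}\qquad\text{and each variable lies in at most $w$ of the sets $P_j$.}
\end{equation}
So each constraint can spend an $\eps/w$ fraction of what the solution spends on $P_j$. We use this budget to buy slack, which absorbs the errors of approximate counting.

\subsection{Treewidth without Maximum Deficiency}

In a \emph{multicover} instance, we seek a cheapest set $M$ of variables with $|M\cap S_j|\ge d_j$ for all $j$. We may assume that $1\le d_j\le|S_j|$.

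\begin{theorem}\label{thm:multicover}
A multicover instance with arbitrary nonnegative costs and arbitrary demands, whose incidence graph has treewidth at most $w$, can be approximated within $1+\eps$ in time $(w/\eps)^{\Oh(w)}|I|^{\Oh(1)}$.
\end{theorem}

For \textsc{Weighted} $p$-\textsc{Difr} on $G$, the incidence graph has treewidth at most $2\tw(G)+1$.

\begin{proof}
Let $\delta=\eps/(4w)$. Order the variables by cost, breaking ties in a fixed way, and let $S_j[i]$ be the set of the $i$ cheapest members of $S_j$. Let $R_j$ consist of $d_j$ and the numbers $1,2,4,\dots$ smaller than $d_j$.

\begin{lemma}\label{lem:slack}
There is a set $O'$ of cost at most $(1+\eps)\OPT$ such that, for each $j$, some $\rho\in R_j$ satisfies
\[
S_j[d_j-\rho]\subseteq O'\qquad\text{and}\qquad|O'\cap S_j|\ge d_j+\lfloor\delta\rho/2\rfloor.
\]
\end{lemma}
\begin{proof}
Let $O$ be optimal. For each $j$, take the least $\rho\in R_j$ with $|S_j[d_j-\rho]\setminus O|\le\delta\rho$. It exists because $\rho=d_j$ qualifies. If $\delta\rho<1$, then $O$ already has both properties, and we set $A_j=\emptyset$.

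Otherwise $\rho\ge4w$, and $\rho$ has a predecessor $\rho'\ge\rho/2$ in $R_j$. By the choice of $\rho$, the set $B=S_j[d_j-\rho']\setminus O$ has more than $\delta\rho/2$ members. Let $A_j$ consist of the $\min\{|B|,\lfloor\delta\rho\rfloor\}$ cheapest members of $B$. Then $A_j$ contains $S_j[d_j-\rho]\setminus O$, and $|A_j|\ge\lfloor\delta\rho/2\rfloor$. So every superset of $O\cup A_j$ has both properties.

Since $O$ is feasible, it has at least $\rho'$ members in $S_j\setminus S_j[d_j-\rho']$. At least $\rho/2-w\ge\rho/4$ of them lie in $P_j$, and each costs at least as much as any member of $B$. Therefore $c(A_j)\le4\delta\,c(O\cap P_j)$. By \eqref{eq:private}, the set $O'=O\cup\bigcup_jA_j$ costs at most $(1+4\delta w)c(O)=(1+\eps)\OPT$.
\end{proof}

\noindent
\textbf{Algorithm.} A \emph{candidate} is a set $M$ together with a choice of $\rho_j\in R_j$ for each $j$. The edges from $j$ to $S_j[d_j-\rho_j]$ are \emph{forced}, and the other edges at $j$ are \emph{counted}. Let $m_j$ be the number of counted edges from $j$ to $M$.

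We estimate $m_j$ as in \cite{lampis}. Let $\eta=\delta/(4H)$. For a node $s$ whose bag contains $j$, take the number of counted edges from $j$ to $M$ assigned to $s$, and add the estimates $e(j,s')$ of the children $s'$ whose bags contain $j$. Round this sum down to a member of $\{0,1,1+\eta,(1+\eta)^2,\dots\}$ to obtain $e(j,s)$. Let $e_j$ be the estimate at the highest node containing $j$. The candidate is \emph{accepted} if the variable of every forced edge is in $M$ and $e_j>\rho_j-1$ for all $j$.

We find a cheapest accepted candidate by dynamic programming. A state at $s$ records which variables of the bag are in $M$, and the pair $(\rho_j,e(j,s))$ for each constraint $j$ in the bag. A transition checks that the states of a node and its children agree on $M$ and on the $\rho_j$, and that the estimates obey the recurrence. Forced edges are checked where they are assigned, and $e_j$ is checked at the highest node containing $j$.

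\smallskip\noindent
\textit{Correctness.} Each sum is zero or at least one, so rounding loses a factor of at most $1+\eta$ per level. As $(1+\eta)^H\le1+\delta/2$, we have $m_j/(1+\delta/2)\le e_j\le m_j$. An accepted candidate has $m_j\ge\rho_j$, because $m_j$ is an integer. It is therefore feasible. The candidate from Lemma~\ref{lem:slack} is accepted, since it has
\[
m_j\ge\rho_j+\lfloor\delta\rho_j/2\rfloor>(\rho_j-1)(1+\delta/2).
\]

\noindent
\textit{Running time.} There are $\Oh(\log n)$ values of $\rho_j$ and $\Oh(\eta^{-1}\log n)$ possible estimates. So each node has $(w\log n/\eps)^{\Oh(w)}$ states and transitions. The inequality $(\ln n)^a\le a!\,n$, for positive integers $a$, gives the stated bound.
\end{proof}

\subsection{Covering Programs with Arbitrary Coefficients}

\begin{theorem}\label{thm:cip}
Consider a program $\min\{c\cdot x:Ax\ge b,\ 0\le x\le\bar x,\ x\in\mathbb Z^n\}$ with nonnegative integer data in binary. If its incidence graph has treewidth at most $w$, it can be approximated within $1+\eps$ in time $(|I|/\eps)^{\Oh(w^2/\eps)}$.
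\end{theorem}

\begin{proof}
Discard the constraints with $S_j=\emptyset$. Let $\delta=\eps/3$ and $K=\lceil w/\delta\rceil$. Let $\Lambda_v$ consist of $0$, $\bar x_v$, and all numbers $\lfloor(1+\delta)^i\rfloor\le\bar x_v$ with $i\ge0$. Then $|\Lambda_v|=\Oh(|I|/\eps)$. Rounding an optimal solution upwards gives a feasible $x\in\prod_v\Lambda_v$ with $c\cdot x\le(1+\delta)\OPT$.

\medskip\noindent
\textbf{Algorithm.} A \emph{plan} for constraint $j$ consists of
\begin{enumerate}[label=(\roman*),noitemsep]
\item a set $Q\subseteq S_j$ with $|Q|\le w+K$, and a value $z_v\in\Lambda_v$ for each $v\in Q$;
\item a price $\tau$ of the form $c_v\lambda$, with $v\in S_j$ and $\lambda\in\Lambda_v$;
\item a number $\alpha\ge0$ of the form $a_{jv}(\lambda-\lambda')$, with $v\in S_j$ and $\lambda,\lambda'\in\Lambda_v$.
\end{enumerate}
For $v\in S_j\setminus Q$, let $z_v$ be the largest member of $\Lambda_v$ with $c_vz_v\le\tau$. We keep only the plans whose surplus $\sigma=\sum_{v\in S_j}a_{jv}z_v-b_j$ is nonnegative. A vector $y\in\prod_v\Lambda_v$ \emph{passes} a plan with $\alpha=0$ if $y_v\ge z_v$ for all $v\in S_j$. It passes a plan with $\alpha>0$ if
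\begin{equation}\label{eq:pass}
\sum_{v\in S_j}\left\lceil\frac n\alpha\,a_{jv}\max\{0,z_v-y_v\}\right\rceil\le\min\Bigl\{n^2,\ \frac{n\sigma}{\alpha}\Bigr\}.
\end{equation}

We compute a cheapest $y$ that passes some plan for each constraint. A state of the dynamic program stores $y_v$ for each variable in the bag. For each constraint in the bag, it stores a plan and the partial sum of \eqref{eq:pass} over the edges assigned to the subtree, which is an integer of size at most $n^2$. If $\alpha=0$, each edge is simply checked at its node. A constraint has $(|I|/\eps)^{\Oh(w+K)}$ plans, which gives the running time.

\smallskip\noindent
\textit{Correctness.} If $y$ passes a plan for $j$, then $\sum_{v\in S_j}a_{jv}\max\{0,z_v-y_v\}\le\sigma$. Hence $y$ satisfies constraint $j$. It remains to exhibit a cheap vector that passes.

For each $j$, let $Q$ consist of $S_j\setminus P_j$ and the $K$ members of $P_j$ with the largest values $c_vx_v$, or all of $P_j$ if it has fewer members. Put $z_v=x_v$ on $Q$. Let $\tau_j$ be the largest $c_vx_v$ over $S_j\setminus Q$, or zero if this set is empty. Then
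\[
z_v\ge x_v\ \text{ for all }v\in S_j,\qquad\text{and}\qquad\tau_j\le\frac1K\sum_{v\in P_j}c_vx_v.
\]
Let $\alpha=\max_{v\in S_j}a_{jv}(z_v-x_v)$. As $x$ is feasible, $\sigma\ge\sum_{v\in S_j}a_{jv}(z_v-x_v)\ge0$. If $\alpha=0$, every $y\ge x$ passes this plan.

If $\alpha>0$, the maximum is attained at some $v_j\notin Q$. We ask that this variable be raised to $z_{v_j}$, which costs at most $\tau_j$. Consider any $y\ge x$ with $y_{v_j}\ge z_{v_j}$. Each term of \eqref{eq:pass} is at most $n$, so the sum is at most $n^2$. Moreover,
\[
\sum_{v\in S_j}a_{jv}\max\{0,z_v-y_v\}\le\sum_{v\in S_j}a_{jv}(z_v-x_v)-\alpha\le\sigma-\alpha.
\]
The ceilings add at most $n$ in total, so the sum in \eqref{eq:pass} is at most $n(\sigma-\alpha)/\alpha+n=n\sigma/\alpha$. Thus $y$ passes.

Obtain $y$ from $x$ by raising each variable to the largest value asked of it. This vector passes a plan for every constraint. By \eqref{eq:private},
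\[
c\cdot y\le c\cdot x+\sum_j\tau_j\le(1+w/K)\,c\cdot x\le(1+\delta)^2\OPT\le(1+\eps)\OPT.\qedhere
\]
\end{proof}

\subsection{Rounds of Diffusion}

A \emph{threshold circuit} is a DAG with nonnegative costs on its sinks, nonnegative integer weights on its edges, a threshold at each non-sink, and a set of \emph{outputs}. We choose which sinks are \emph{on}. A non-sink is on if the total weight of its edges to vertices that are on reaches its threshold. The following algorithm is standard; compare \cite{benzwi,jana}.

\begin{proposition}\label{prop:circuit}
In a threshold circuit of treewidth at most $w$ with weights in unary, a cheapest set of sinks that turns on at least $q$ outputs can be found in time $|I|^{\Oh(w)}$.
\end{proposition}
\begin{proof}
Call a vertex set $M$ \emph{supported} if each non-sink in $M$ reaches its threshold using only edges into $M$. The vertices that are on form a supported set. Conversely, by acyclicity, turning on the sinks of a supported set turns on all its members. So we need a cheapest supported set with at least $q$ outputs. A state stores the intersection of $M$ with the bag, the weight collected so far by each vertex of the bag, and the number of outputs in $M$ seen so far. Each threshold is checked at the highest node containing its vertex. There are $|I|^{\Oh(w)}$ states.
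\end{proof}

\section{Approximable Topologies}

We now combine the two preceding sections.

\begin{lemma}\label{lem:master}
Fix a class $\mathcal C$ of bounded expansion and an integer $t\ge0$. There is a constant $C$ such that, given a network in $\mathcal C$ with a $k$-thin family of $N$ sets and width $g\ge1$, we can approximate \NM, \NC, and \RD{} within $(1+\eps)(1+C/k)$. The running times are, respectively,
\[
N(g/\eps)^{\Oh(g)}|I|^{\Oh(1)},\qquad N(|I|/\eps)^{\Oh(g^2/\eps)},\qquad N|I|^{\Oh(g)}.
\]
\end{lemma}
\begin{proof}
We first express each problem on $G^{(h)}$ by nondecreasing functions. For the two covering problems, let $h=1$. The sink $(v,0)$ holds $x_v$. The vertex $(v,1)$ computes $\sum_ua_{vu}x_u$, which must be at least $b_v$.

For \RD, let $h=t+1$ and form a threshold circuit. The sink $(v,0)$ costs $c_v$ if $v$ is red, and zero if $v$ is blue. By monotonicity, we may assume that the sinks of blue agents are on. For $1\le i\le t$, the vertex $(v,i)$ has weights $a_{vu}$ and threshold $\theta_v$, so it is on exactly when $v$ is blue after round $i$. The output $(v,t+1)$ gives weight one to the out-neighbors of $v$ and zero to $v$, and has threshold $\lceil p|N^+(v)|\rceil$. If the goal is to make agents blue, the output instead repeats the value of $(v,t)$.

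Compute $D_1,\dots,D_N$ by Corollary~\ref{cor:thin}. In $D_i$, each copy inherits the cost, bound, function, and constraint of its original. In the circuit case, we designate one copy of each output as an output. This gives a multicover instance, a covering program, or a threshold circuit of polynomial size and treewidth at most $Cg$. Solve it by Theorem~\ref{thm:multicover}, Theorem~\ref{thm:cip}, or Proposition~\ref{prop:circuit}. Then give each original sink the maximum value of its copies. The result is feasible by Observation~\ref{obs:lift}(ii), and its cost does not increase. Return the cheapest of the $N$ solutions.

Let $x$ be an optimal solution, and let $n_i(v)$ be the number of copies of $(v,0)$ in $D_i$. By Observation~\ref{obs:lift}(i), the optimum on $D_i$ is at most $\sum_vn_i(v)c_vx_v$. The average of this quantity over $i$ is at most $(1+C/k)\OPT$, which proves the lemma.
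\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Observation~\ref{obs:be}, Lemma~\ref{lem:master} applies to $\mathcal C$. Use it with accuracy $\eps/3$ and $k=\lceil3C/\eps\rceil$. The ratio is at most $(1+\eps/3)^2\le1+\eps$. The width $g(k)$ depends only on $\eps$, and $N\le f(k)n^{\Oh(1)}$. This proves (i)--(iii).

If $\mathcal C$ excludes a fixed minor, the vertices can be partitioned in polynomial time into $k$ sets such that deleting any one leaves treewidth $\Oh(k)$ \cite{dhk}. Substituting $N=k$ and $g=\Oh(1/\eps)$ gives the stated running times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wider}]
For a class of bounded expansion, use Lemma~\ref{lem:master} with $\eps=1/2$, $k=g=N=1$, and $X_1=V$.

A subgraph-closed class with strongly sublinear separators has bounded expansion \cite{dvnorin}. By Proposition~\ref{prop:polylog} in the appendix, we can compute in polynomial time a $k$-thin family of width $(k\log n)^{\Oh(1)}$. With accuracy $\eps/3$ and $k=\lceil3C/\eps\rceil$, the running times of Lemma~\ref{lem:master} are quasi-polynomial for fixed $\eps$.
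\end{proof}

\section{Conclusion}

We showed that efficient fractional treewidth-fragility suffices for approximation schemes for weighted illusion elimination, for covering integer programs, and for a fixed number of rounds of threshold diffusion with unary weights. Three questions remain. First, can the quasi-polynomial schemes of Theorem~\ref{thm:wider} be made polynomial? This would follow from an algorithmic form of \Dv's conjecture that strongly sublinear separators imply fragility \cite{dvfrag}. Second, what happens when the number of rounds is unbounded? Finally, does the method extend to all monotone first-order minimization problems? Our argument needs every intermediate function to be monotone, whereas a monotone property may be defined using negations.

\appendix
\section{Appendix}
\subsection{Thin Families from Sublinear Separators}

A statement of this kind underlies \Dv's quasi-polynomial scheme for maximization \cite{dvmeta}, and we do not claim it as new. For completeness we give a proof, based on the separator algorithm of Plotkin, Rao, and Smith \cite{plotkin}.

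\begin{proposition}\label{prop:polylog}
Fix a subgraph-closed class with strongly sublinear separators. Given a graph $G$ of the class with $n\ge4$ vertices and an integer $k\ge1$, we can compute a $k$-thin family of width $(k\log n)^{\Oh(1)}$ in time polynomial in $n$ and $k$.
\end{proposition}
\begin{proof}
The class has polynomial expansion \cite{dvnorin}. In particular, there is a polynomial $s$ such that any family of disjoint, pairwise adjacent, connected subgraphs of radius at most $R$ has at most $s(R)$ members.

Let $\omega$ be vertex weights with $\omega(v)\ge1$ and $\omega(V)=2n$. We first find a set $X$ with $\omega(X)\le n/(2k)$ and $\tw(G-X)\le(k\log n)^{\Oh(1)}$. Put $L=1+\lceil\log n\rceil$ and $\ell=4kL$. Let $R$ be a sufficiently large constant multiple of $\ell L$.

\medskip\noindent
\textbf{One separator.} Let $J$ be a connected induced subgraph with $m$ vertices. We maintain a connected set $A\subseteq V(J)$ with $|A|>m/2$, a set $X_J$, and a family $\mathcal B$ of disjoint, pairwise adjacent, connected sets outside $A$. Each member of $\mathcal B$ has radius at most $R$ and a neighbor in $A$. All neighbors of $A$ in $J-A$ lie in $X_J\cup\bigcup\mathcal B$. Initially $A=V(J)$, and $X_J$ and $\mathcal B$ are empty. Run a breadth-first search in $J[A]$.
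\begin{enumerate}[label=(\alph*)]
\item If its depth is at most $R$, let $S$ consist of the root and one tree path to a neighbor of each member of $\mathcal B$. Add $S$ to $\mathcal B$. Note that $|S|\le1+Rs(R)$.
\item Otherwise, some layer $S$ weighs at most $1/\ell$ times the total weight before it and at most $1/\ell$ times the total weight after it. Indeed, a layer failing one of these conditions multiplies a prefix or suffix weight by more than $1+1/\ell$, and this happens only $\Oh(\ell\log n)$ times. Add $S$ to $X_J$.
\end{enumerate}
If $J[A\setminus S]$ has a component with more than $m/2$ vertices, make it the new $A$, discard the members of $\mathcal B$ with no neighbor in it, and repeat. Otherwise stop and put $Z_J=\bigcup\mathcal B$.

Every component of $J-X_J-Z_J$ lies in $A\setminus S$ or outside $A$, so it has at most $m/2$ vertices. Also $|Z_J|\le s(R)(1+Rs(R))$. Charge each layer from (b) to one of its two sides that is disjoint from all later sets $A$. The charged sides are disjoint, so $\omega(X_J)\le\omega(V(J))/\ell$.

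\medskip\noindent
\textbf{Recursion.} Apply this procedure to the components of $G$, and recursively to the components that remain. There are at most $L$ levels, so the union $X$ of the sets $X_J$ has weight at most $2nL/\ell=n/(2k)$. The unions of the sets $Z_J$ along the paths from a root of the recursion are the bags of a tree decomposition of $G-X$. Its width is $(k\log n)^{\Oh(1)}$.

\medskip\noindent
\textbf{The family.} Start with $y_v=1$ for all $v$, and repeat the following $N=\lceil4k\log n\rceil$ times. Compute $X$ for the weights $\omega(v)=1+ny_v/y(V)$, append it to the list, and double $y_v$ for each $v\in X$. In every step, $y(X)/y(V)\le\omega(X)/n\le1/(2k)$. So at the end $y(V)\le ne^{N/(2k)}$. The number of sets containing $v$ is
\[
\log y_v\le\log n+\frac{N\log e}{2k}\le\frac Nk.\qedhere
\]
\end{proof}

\end{document}
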